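# Nonlinear Multisplitting Relaxation from Infeasible Starting Vectors for Complementarity Problems with Tridiagonal Z-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a complementarity problem with a Z-function, the nonlinear multisplitting AOR method converges monotonically from feasible starting vectors. We study arbitrary nonnegative starting vectors, without assuming uniqueness of the solution, for continuous tridiagonal Z-functions, nonoverlapping consecutive blocks, and parameters $0\le r\le1$, $0<\omega\le1$. With one block, all bounded iteration sequences approach the solution set, for every such function, if and only if $r=\omega$. For Lipschitz data, the sum of the squared residuals then has an explicit polynomial bound. With two blocks, $r=\omega$ and strictly monotone couplings, bounded sequences approach the solution set if $\omega(1+\mu)<2$, where $\mu$ is the geometric mean of the two Lipschitz constants across the interface. The constant 2 is sharp. With $r=\omega$ and any number of blocks of size at least two, $\omega(1+\mu)\le1$ at each interface suffices. With three blocks, the Gauss-Seidel method can cycle for arbitrarily small $\mu>0$.

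**Keywords**—Nonlinear complementarity problem, Nonlinear multisplitting, Z-function, Sign changes, Periodic orbit.

## 1. INTRODUCTION

For a mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad (x,F(x))=0.\tag{1.1}$$

We denote its solution set by $X^*$ and its feasible set by $D=\{x\ge0\mid F(x)\ge0\}$. The mapping $F$ is a Z-function if $F_m$ is nonincreasing in $x_j$ for all $j\ne m$.

Moré [1] and Tamir [2] studied monotone relaxation methods for Z-functions. Bai [3] combined them with the multisplitting technique of [4,5] to obtain the nonlinear multisplitting AOR method, NMAOR$(r,\omega)$. He proved that from $x^0\in D$ the iterates decrease to the largest solution below $x^0$. His theorem for arbitrary starting vectors requires a surjective M-function, so that the solution is unique.

A Z-function may have many solutions, and need not be a gradient. Does the method still solve (1.1) if $x^0$ is infeasible? We treat this question for tridiagonal Z-functions, the structure of the test problem in [3]. Such functions arise from monotone three-point schemes, including those with nonlinear convection or with maxima and minima. Some restriction on the pattern is needed, since one corner entry already permits cycling (Remark 1).

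The closest results belong to the theory of dynamical systems. By counting sign changes, Smillie [6] proved that bounded solutions of smooth, strongly cooperative tridiagonal differential systems converge. Fiedler and Gedeon [7] constructed a Lyapunov function for such systems. Weiss and Margaliot [8] weakened strong cooperativity at the price of an observability condition. The discrete-time versions [9,10] require a $C^1$ map whose averaged Jacobians are totally positive or oscillatory. These hypotheses fail here, because the projection onto $x\ge0$ destroys both smoothness and irreducibility. Moreover, a parallel step can increase the number of sign changes.

In this paper we count sign changes relative to a two-parameter family of barriers and integrate over the family. The counting comes from [6], and the use of a stationary shooting problem to build a Lyapunov function goes back to [11,7]. Our barriers need only monotonicity. They give three results for nonoverlapping consecutive blocks.

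- Theorem 1 shows that bounded sequences approach $X^*$ if $r\le\omega$ and a local condition holds. The condition is void for one block with $r=\omega$. For Lipschitz data, the theorem bounds the sum of the squared residuals.
- Theorem 2 treats two blocks with $r=\omega$ and strict couplings. It reaches the sharp bound $\omega<2/(1+\mu)$, beyond the range in which sign changes cannot increase.
- Theorem 3 shows that, with one block, every pair $r\ne\omega$ admits an attracting cycle for some tridiagonal Z-function.

We end with examples, one of which shows that Theorem 2 fails for three blocks.

## 2. THE NONLINEAR MULTISPLITTING AOR METHOD

Let $n\ge2$, and append the dummy components $x_0=x_{n+1}=0$ to every vector. We assume throughout that

$$F_m(x)=\varphi_m(x_{m-1},x_m,x_{m+1};x_m),\qquad m=1(1)n,$$

where $\varphi_m(u,w,v;t)$ is continuous, nonincreasing in $u,w,v$, and strictly increasing and onto $\mathbb R$ in $t$. The function $\varphi_1$ does not depend on $u$, and $\varphi_n$ does not depend on $v$.

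If $F$ is a continuous tridiagonal Z-function and each $F_m$ is strictly increasing and surjective in $x_m$, we may take $\varphi_m=F_m(u,t,v)$. We call this the *basic splitting*; it is the one in [3, (2.1)]. If $F_m$ is instead $K$-Lipschitz in $x_m$, with $K>0$, we may take $\varphi_m=F_m(u,w,v)+K(t-w)$.

Let $\gamma_m(u,w,v)$ be the root of $\varphi_m(u,w,v;\cdot)$, and put $g_m=\max\{0,\gamma_m\}$. Both functions are continuous and nondecreasing. If $g(x)$ is the vector with components $g_m(x_{m-1},x_m,x_{m+1})$, then $X^*=\{x\mid x=g(x)\}$.

Partition $\{1,\dots,n\}$ into consecutive blocks $J_1,\dots,J_\alpha$. The pair $(m,m+1)$ is called *edge $m$*, and it is a *cut* if its indices lie in different blocks. Given $r\in[0,1]$ and $\omega\in(0,1]$, put $r_m=0$ if edge $m$ is a cut and $r_m=r$ otherwise. The method of [3] now reads as follows.

**METHOD.** Given $x^0\ge0$, for $p=0,1,2,\dots$ and $m=1(1)n$, compute

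$$
\begin{aligned}
\hat x^p_m&=g_m(\tilde x^p_{m-1},x^p_m,x^p_{m+1}),\qquad \tilde x_0^p=0,\\
\tilde x^p_m&=x^p_m+r_m(\hat x^p_m-x^p_m),\\
x^{p+1}_m&=x^p_m+\omega(\hat x^p_m-x^p_m).
\end{aligned}\tag{2.1}
$$

The blocks can be processed in parallel. The iteration map is isotone and sends each $y\in D$ to a vector below $y$. Hence $\{x^p\}$ is bounded whenever $x^0$ lies below some feasible vector.

Suppose that $\{x^p\}$ is bounded and $x^{p+1}-x^p\to0$. By (2.1) and continuity, all its limit points belong to $X^*$, and we say that it *approaches* $X^*$. The limit points of such a sequence form a connected set, so it converges to a single solution if $X^*$ is at most countable.

Where needed, $a_m$ denotes a Lipschitz constant of $g_m(u,w,v)$ in $v$, and $b_m$ a Lipschitz constant of $g_{m+1}(u,w,v)$ in $u$, both on $\mathbb R^3$. We write $\mu_m=\sqrt{a_mb_m}$. The problem is *strictly coupled* if $\varphi_m$ is strictly decreasing in $u$ for $m>1$ and in $v$ for $m<n$. Then $\gamma_m$ is strictly increasing in these arguments.

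## 3. DEFINITIONS AND PRELIMINARY RESULTS

In this section, $g_1,\dots,g_n$ may be any continuous nondecreasing functions on $\mathbb R^3$.

A *move at $m$* replaces $x_m$ by a point of the closed interval between $x_m$ and the *target* $g_m(x_{m-1},x_m,x_{m+1})$. It leaves the other components unchanged.

An *up-set* is a set $U\subseteq\mathbb R$ such that $t\in U$ and $t'>t$ imply $t'\in U$. We allow $\emptyset$ and $\mathbb R$. Three up-sets $U_{j-1},U_j,U_{j+1}$ are *compatible at $j$* if

$$
\begin{aligned}
u\in U_{j-1},\ w\in U_j,\ v\in U_{j+1}&\ \Longrightarrow\ g_j(u,w,v)\in U_j,\\
u\notin U_{j-1},\ w\notin U_j,\ v\notin U_{j+1}&\ \Longrightarrow\ g_j(u,w,v)\notin U_j.
\end{aligned}\tag{3.1}
$$

A *barrier* is a string $U_0,\dots,U_{n+1}$ of up-sets which is compatible at $j=1(1)n$. For a given barrier, let $\sigma_j=1$ if $x_j\in U_j$ and $\sigma_j=0$ otherwise, and put

$$Z(x)=\sum_{j=0}^n|\sigma_j-\sigma_{j+1}|,\qquad 0\le Z(x)\le n+1 .$$

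If a barrier has $U_j=(s,\infty)$ and $U_{j+1}=(s',\infty)$, then (3.1) and continuity give

$$g_j(u,s,s')>s\ \Longrightarrow\ u\in U_{j-1},\qquad g_j(u,s,s')<s\ \Longrightarrow\ u\notin U_{j-1}.\tag{3.2}$$

**Lemma 1.**

(a) *Every string $U_i,\dots,U_l$ of at least two up-sets which is compatible at its interior indices extends to a barrier.*

(b) *For any barrier, a move at $m$ either leaves $Z$ unchanged or lowers it by 2. The latter occurs exactly when $\sigma_m$ changes and $\sigma_{m-1}=\sigma_{m+1}$.*

**Proof.** Given $U_{j-1}$ and $U_j$, define

$$U_{j+1}=\{v\mid g_j(u,w,v)\in U_j\text{ for some }u\notin U_{j-1},\ w\notin U_j\}.$$

This is an up-set, and the second line of (3.1) holds by definition. The first line follows from monotonicity, since every element of an up-set exceeds every element of its complement. The extension to the left is symmetric. This proves (a).

If a move changes $\sigma_m$ from 0 to 1, then its target lies in $U_m$. By (3.1), $\sigma_{m-1}$ and $\sigma_{m+1}$ are not both 0. Likewise, if $\sigma_m$ changes from 1 to 0, they are not both 1. This proves (b). ∎

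A move which lowers $Z$ is called a *drop* for the barrier.

**Lemma 2.** *Consider a sequence of successive moves in $[0,R]^n$, in any order, and fix $m$. Let $\Delta_i$ be the length of the $i$th move at $m$. Let $d_i\ge\Delta_i$ be the smaller of $R$ and the distance from the old value to the target.*

(a) *For each $\varepsilon>0$, only finitely many $\Delta_i$ exceed $\varepsilon$.*

(b) *If $g_m(u,w,v)$ is $L$-Lipschitz in $u$ and in $v$ on $[0,R]^3$, with $L>0$, then*

$$\sum_i\Delta_i^2\le\sum_i d_i\Delta_i\le(n+1)(L+1)R^2 .$$

**Proof.** Compose each $g_j$ with the projection onto $[0,R]^3$; this affects no move. Let $\varrho$ be a modulus of continuity of $g_m$ in $u$ and in $v$. In case (b), take $\varrho(\eta)=L\eta$.

For $(t,e)\in\mathbb R^2$, put

$$\Lambda=\{\lambda\mid g_m(\lambda,t,\lambda+e)>t\}.$$

The up-sets $\Lambda,\ (t,\infty),\ \Lambda+e$ are compatible at $m$. To see this, compare $g_m(u,w,v)$ with $g_m(\lambda,t,\lambda+e)$, taking $\lambda=\min\{u,v-e\}$ for the first line of (3.1) and $\lambda=\max\{u,v-e\}$ for the second. Extend these sets to a barrier $U(t,e)$.

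Suppose the $i$th move at $m$ goes upward from $\xi$, with neighbouring components $u,v$. Put

$$\Omega_i=\{(t,e)\mid \xi<t<\xi+\Delta_i,\ \ \varrho(|e-v+u|)<\xi+d_i-t\}.$$

For $(t,e)\in\Omega_i$ we have $g_m(u,t,v)\ge g_m(u,\xi,v)\ge\xi+d_i$. Therefore

$$g_m(u,t,u+e)>t,\qquad g_m(v-e,t,v)>t,$$

that is, $u\in\Lambda$ and $v\in\Lambda+e$. So the move is a drop for $U(t,e)$. For a downward move, the same conclusion holds on

$$\Omega_i=\{(t,e)\mid \xi-\Delta_i<t<\xi,\ \ \varrho(|e-v+u|)<t-\xi+d_i\}.$$

By Lemma 1(b), each point $(t,e)$ lies in at most $(n+1)/2$ of the sets $\Omega_i$.

For (a), choose $\eta\in(0,R]$ with $\varrho(\eta)<\varepsilon/2$. If $\Delta_i>\varepsilon$, then $\Omega_i$ contains a rectangle of area $\varepsilon\eta$ inside $[0,R]\times[-2R,2R]$. This can happen only finitely often.

For (b), the area of $\Omega_i$ is $(2d_i\Delta_i-\Delta_i^2)/L\ge d_i\Delta_i/L$. All these sets lie in the rectangle $0\le t\le R$, $|e|\le R+R/L$. Hence

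$$\frac1L\sum_i d_i\Delta_i\le\frac{n+1}{2}\cdot2R^2\Big(1+\frac1L\Big).\qquad∎$$

## 4. CONVERGENCE ANALYSIS OF THE NMAOR$(r,\omega)$-METHOD

The first theorem allows any number of blocks.

**Theorem 1.** *Let $0\le r\le\omega\le1$ and $\omega>0$. On each edge with $r_m<\omega$, assume that $a_m,b_m$ exist, and put $c_m=\mu_m\sqrt{\omega(\omega-r_m)}$. Put $c_m=0$ on the other edges and for $m=0,n$. Suppose that*

$$c_{m-1}+c_m\le1-\omega,\qquad m=1(1)n.\tag{4.1}$$

*Let $\{x^p\}\subseteq[0,R]^n$ be generated by (2.1). Then*

(a) *$x^{p+1}-x^p\to0$, and $\{x^p\}$ approaches $X^*$;*

(b) *if every $g_m(u,w,v)$ is $L$-Lipschitz in $u$ and in $v$ on $[0,R]^3$, then*

$$\sum_{p=0}^\infty(x_m^{p+1}-x_m^p)^2\le(n+1)(L+1)R^2,\qquad m=1(1)n,\tag{4.2}$$

$$\sum_{p=0}^\infty\|x^p-g(x^p)\|_2^2\le\frac{n(n+1)(L+1)(1+rL)^2R^2}{\omega^2}.\tag{4.3}$$

For $r=\omega$ and $\alpha=1$, condition (4.1) always holds. For $r=\omega$ and blocks of size at least two, it says that $\omega(1+\mu_m)\le1$ at each cut.

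**Proof.** We show that one iteration can be carried out by $n$ successive moves, one at each index, in an order depending on the iterate. Omit the superscript $p$ and write $\delta=\hat x-x$.

Call edge $m$ *opposed* if $r_m<\omega$ and $\delta_m\delta_{m+1}<0$. On such an edge, the numbers

$$\ell_m=b_m(\omega-r_m)\frac{|\delta_m|}{|\delta_{m+1}|},\qquad \ell'_m=a_m\omega\frac{|\delta_{m+1}|}{|\delta_m|}$$

have product $c_m^2$. Let $m+1$ precede $m$ if the edge is opposed and $\ell_m>c_m$; in that case $\ell_m'\le c_m$. In all other cases let $m$ precede $m+1$. Since a path has no cycles, these requirements extend to a linear order. Replace each $x_m$ by $x_m+\omega\delta_m$ in this order.

Suppose that $\delta_m>0$, and let $u,v$ be the neighbouring components when $m$ is treated. We compare $g_m(u,x_m,v)$ with $\hat x_m=g_m(\tilde x_{m-1},x_m,x_{m+1})$.

- If $m-1$ precedes $m$, then $u-\tilde x_{m-1}=(\omega-r_{m-1})\delta_{m-1}$. This is negative only on an opposed edge, where it lowers $g_m$ by at most $\ell_{m-1}\delta_m\le c_{m-1}\delta_m$.
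- If $m$ precedes $m-1$, then $\delta_{m-1}<0$, and so $u=x_{m-1}\ge\tilde x_{m-1}$.
- We have $v=x_{m+1}$ unless $m+1$ precedes $m$. In that case $g_m$ is lowered by at most $\ell'_m\delta_m\le c_m\delta_m$.

By (4.1),

$$g_m(u,x_m,v)\ge\hat x_m-(c_{m-1}+c_m)\delta_m\ge x_m+\omega\delta_m,$$

so the replacement is a move. The case $\delta_m<0$ is symmetric, and $\delta_m=0$ is trivial.

Lemma 2 now gives (a) and (4.2). Since $r\le\omega$, the vector $\tilde x$ lies in $[0,R]^n$. Thus the $m$th component of $x-g(x)$ has modulus at most $|\delta_m|+rL|\delta_{m-1}|$, with $\delta_0=0$. Hence $\|x-g(x)\|_2\le(1+rL)\|\delta\|_2$, and (4.3) follows from (4.2). ∎

For two blocks, the bound on $\omega(1+\mu_m)$ can be doubled. The count $Z$ may then increase for an individual barrier, but its increases are outweighed on average.

**Theorem 2.** *Let the problem be strictly coupled, let $J_1=\{1,\dots,k\}$ and $J_2=\{k+1,\dots,n\}$, and let $r=\omega\in(0,1]$. Suppose that the cut has Lipschitz constants $a=a_k>0$ and $b=b_k>0$ with*

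$$\omega\big(1+\sqrt{ab}\,\big)<2.\tag{4.4}$$

*Then every bounded sequence generated by (2.1) satisfies $x^{p+1}-x^p\to0$ and approaches $X^*$.*

**Proof.** Let $\{x^p\}\subseteq[0,R]^n$. An iteration consists of moves at $1,\dots,k-1$, a *joint step* at $k$ and $k+1$, and moves at $k+2,\dots,n$. Let $u,y,z,v$ be the components $k-1,\dots,k+2$ just before the joint step of iteration $p$. This step replaces $(y,z)$ by $(y+\omega\delta_p,\ z+\omega\delta'_p)$, where

$$\delta_p=g_k(u,y,z)-y,\qquad\delta_p'=g_{k+1}(y,z,v)-z.$$

We first treat these two components. Take any barrier with $U_k=(s,\infty)$ and $U_{k+1}=(s',\infty)$. By Lemma 1, one exists for each $(s,s')$. Let $\tau(s)$ and $\tau'(s')$ be the changes of $\sigma_k$ and $\sigma_{k+1}$ in the joint step, so that $\int\tau=\omega\delta_p$ and $\int\tau'=\omega\delta_p'$. We have

$$|\sigma_k-\sigma_{k+1}|=\sigma_k+\sigma_{k+1}-2\sigma_k\sigma_{k+1}.$$

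Hence the decrease of $Z$ in the joint step equals $2\tau\tau'$ plus the decreases that the two moves would cause if each were made alone.

If $\delta_p>0$, consider the trapezoid

$$\Theta=\{(s,s')\mid y<s<y+\omega\delta_p,\ \ 0<a(z-s')<y+\delta_p-s\}.$$

On $\Theta$ we have $z\in U_{k+1}$ and $g_k(u,s,s')\ge y+\delta_p-a(z-s')>s$. By (3.2), $u\in U_{k-1}$, so the move at $k$ alone is a drop. If $\delta_p<0$, the same holds with all inequalities in the definition of $\Theta$ reversed. In either case $\Theta$ has area $\omega(2-\omega)\delta_p^2/(2a)$. Symmetrically, the move at $k+1$ alone is a drop on a trapezoid $\Theta'$ of area $\omega(2-\omega)\delta_p'^2/(2b)$.

The decrease of $Z$ in the joint step is therefore at least

$$\chi_p(s,s')=2\cdot\mathbf 1_\Theta+2\cdot\mathbf 1_{\Theta'}+2\tau(s)\tau'(s').$$

This Borel function does not depend on the remaining sets of the barrier. Put $\kappa=\omega(2-\omega-\omega\sqrt{ab})$, which is positive by (4.4). Then

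$$\iint\chi_p=\omega(2-\omega)\Big(\frac{\delta_p^2}{a}+\frac{\delta_p'^2}{b}\Big)+2\omega^2\delta_p\delta_p'\ \ge\ \kappa\Big(\frac{\delta_p^2}{a}+\frac{\delta_p'^2}{b}\Big).$$

Define $W_N=n+1-\sum_{p<N}\chi_p$. Since $0\le Z\le n+1$, every barrier of the above kind satisfies

$$W_N(s,s')\ge2\,\#\{\text{drops at indices other than }k,k+1\text{ in the first }N\text{ iterations}\}\ge0.\tag{4.5}$$

The numbers $\delta_p,\delta_p'$ are bounded, so all $\chi_p$ vanish outside one square $Q\supseteq[0,R]^2$. Consequently,

$$0\le\iint_QW_N\le(n+1)|Q|-\kappa\sum_{p<N}\Big(\frac{\delta_p^2}{a}+\frac{\delta_p'^2}{b}\Big).\tag{4.6}$$

Thus $\delta_p\to0$ and $\delta_p'\to0$.

We now turn to the other components. Suppose that the lengths of the moves at some $m<k$ do not tend to zero. Call a barrier *bad* if infinitely many moves at $m$ are drops for it. This property depends only on $U_{m-1},U_m,U_{m+1}$. We note that

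$$\text{for a bad barrier, }\sigma_i\text{ changes infinitely often whenever }m<i\le k+1.\tag{4.7}$$

Indeed, if $\sigma_i$ were eventually constant, then $\sum_{j<i}|\sigma_j-\sigma_{j+1}|$ would eventually be nonincreasing. For $i=k+1$ this holds because the joint step would act on the signs like the move at $k$ alone. But this sum falls by 2 at every drop at $m$, which is a contradiction.

Let $B_j$ be the set of pairs $(s,s')$ such that some bad barrier has $U_j=(s,\infty)$ and $U_{j+1}=(s',\infty)$. We prove by induction that $B_j$ has an interior point for $j=m(1)k$.

For $j=m$, choose infinitely many moves at $m$ along which $(x_{m-1},x_m,x_{m+1})$ tends to some $(\bar u,\xi,\bar v)$ and the new value tends to some $\xi'\ne\xi$. If $\xi'>\xi$, then $g_m(\bar u,\xi,\bar v)\ge\xi'$. Hence the conditions

$$\xi<s<\xi',\qquad s'<\bar v,\qquad g_m(\bar u,s,s')>s$$

define a nonempty open set. For $(s,s')$ in this set, (3.2) shows that all but finitely many of the chosen moves are drops for any barrier with $U_m=(s,\infty)$ and $U_{m+1}=(s',\infty)$. If $\xi'<\xi$, reverse the inequalities.

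Next let $m\le j<k$, let $(s,s')$ be interior to $B_j$, and take a corresponding bad barrier. By (4.7), every point of $B_j$ has a nonnegative second coordinate, so $s'>0$. Also by (4.7), $U_{j+2}$ has a finite endpoint $s''$. Compatibility at $j+1$ and continuity give $g_{j+1}(s,s',s'')=s'$. As $s'>0$, this means

$$\gamma_{j+1}(s,s',s'')=s'.$$

The function $\gamma_{j+1}$ is continuous and strictly increasing in its first argument. So for every $(t',t'')$ near $(s',s'')$ there is a $t$ near $s$ with

$$\gamma_{j+1}(t,t',t'')=t'>0,\qquad (t,t')\in B_j.$$

By strict monotonicity, $(t,\infty),(t',\infty),(t'',\infty)$ are compatible at $j+1$. Take $U_0,\dots,U_{j+1}$ from a bad barrier for $(t,t')$, append $(t'',\infty)$, and extend by Lemma 1. The result is bad, so $(t',t'')\in B_{j+1}$. This completes the induction.

By (4.7), $B_k\subseteq Q$, and by (4.5), $W_N\to\infty$ on $B_k$. Since $W_N\ge0$ and $B_k$ contains a nonempty open set, Fatou's lemma contradicts (4.6). The case $m>k+1$ follows by reversing the indices, because the argument did not use the order of the moves. ∎

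From feasible starting vectors, every pair $(r,\omega)\in[0,1]\times(0,1]$ gives convergence [3]. The next theorem shows that, for one block, only the pairs $r=\omega$ are safe from arbitrary starting vectors.

**Theorem 3.** *Let $\alpha=1$ and $(r,\omega)\in[0,1]\times(0,1]$ with $r\ne\omega$. Then there are an $n$ and a Lipschitz tridiagonal Z-function on $\mathbb R^n$ such that, with the basic splitting, all sequences (2.1) are bounded and there is an attracting periodic orbit disjoint from $X^*$.*

**Proof.** Put $\theta=r/\omega$. On real sequences of period $N\ge2$, define

$$(Sy)(p)=y(p+1),\qquad T=I+\theta(S-I),\qquad H=I+\omega^{-1}(S-I).$$

Along a periodic orbit of (2.1) we have $\tilde x_m=Tx_m$ and $\hat x_m=Hx_m$. Write $y\sim z$ if both sequences take $N$ distinct values and $y(p)<y(q)$ is equivalent to $z(p)<z(q)$. It suffices to find sequences $x_1,\dots,x_n$ with

$$x_2\sim Hx_1,\qquad x_{m+1}\sim-Tx_{m-1}\quad(1<m<n),\qquad Hx_n\sim Tx_{n-1}.\tag{4.8}$$

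To see this, add a constant so that all $x_m$ and $Hx_m$ are nonnegative. Fix $m$ and put

$$u_p=(Tx_{m-1})(p),\qquad v_p=x_{m+1}(p),\qquad h_p=(Hx_m)(p).$$

By (4.8), the inequalities $u_p\le u_q$ and $v_p\le v_q$ together imply $h_p\le h_q$. For $1<m<n$ they even force $p\equiv q \pmod N$. Let $3\eta>0$ be smaller than every positive gap among the $u_p$ and among the $v_p$. Let $\psi$ be 0 on $(-\infty,-2\eta]$, 1 on $[-\eta,\infty)$, and linear in between. Define

$$\gamma_m(u,v)=\max_p\,h_p\,\psi(u-u_p)\,\psi(v-v_p),\qquad F_m(x)=x_m-\gamma_m(x_{m-1},x_{m+1}),$$

omitting the factor that belongs to a dummy component.

The function $\gamma_m$ is bounded, nonnegative, Lipschitz and nondecreasing, and it equals $h_p$ near $(u_p,v_p)$. Thus all sequences (2.1) are bounded, and $x^p_m=x_m(p)$ is a nonconstant periodic orbit. Near each of its points, the iteration map is $x\mapsto(1-\omega)x+\text{const}$, so the orbit is attracting. It contains no solution, because solutions are fixed points.

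It remains to solve (4.8). If $\theta=0$, take $N=n=2$, $x_1(p)=(-1)^p$ and $x_2=-x_1$.

For the other cases, put $\zeta=e^{2\pi i/N}$ and $\check y=\sum_{p=0}^{N-1}y(p)\zeta^{-p}$. The operators $T$ and $H$ multiply $\check y$ by

$$\lambda=1+\theta(\zeta-1)\qquad\text{and}\qquad\nu=1+\omega^{-1}(\zeta-1),$$

respectively. The sequence $C_w(p)=\operatorname{Re}(w\zeta^p)$ takes $N$ distinct values if $w\ne0$ and $\arg w\notin(\pi/N)\mathbb Z$.

*Case $0<\theta<1$.* Up to constants, the sequences with $y(0)>\dots>y(N-1)$ are the positive combinations of the indicators of $\{0,\dots,l-1\}$, $1\le l<N$. The coefficients of these indicators have arguments $-\pi(l-1)/N$. Hence the coefficients $\check y$ of such decreasing sequences fill an open sector of angle $\pi-2\pi/N$.

Since $\lambda/\nu^2\to1$ as $N\to\infty$, we can fix a large odd $N$ and two decreasing sequences $y,z$ with

$$\check z=\lambda\nu^{-2}\check y,\qquad \arg(\nu\check z)\notin(\pi/N)\mathbb Z.$$

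The operator $H$ is invertible because $0\le1-\omega<1$. Put $x_1=H^{-1}y$ and $x_2=z$. Then $x_2\sim Hx_1$, and both $Tx_1$ and $Hx_2$ have coefficient $w=\nu\check z$.

The eigenvalues of $T$ have squared moduli $1-2\theta(1-\theta)(1-\cos(2\pi j/N))$. They are nonzero because $N$ is odd, and among $j\not\equiv0$ the modulus is largest exactly for $j\equiv\pm1$. Let $k\to\infty$ along a subsequence with $(\lambda/|\lambda|)^k\to1$. Modulo constants, both $|\lambda|^{-k}T^{k+1}x_1$ and $|\lambda|^{-k}T^kHx_2$ tend to $(2/N)C_w$. So $T^kHx_2\sim T^{k+1}x_1$ for some $k$.

Take $n=2k+2$ and $x_{m+1}=-Tx_{m-1}$ for $1<m<n$. The first and last relations in (4.8) hold, and they persist under small perturbations of $x_1,x_2$. Since $T$ is invertible, a suitable perturbation makes the $N$ values of every $x_m$ distinct. This gives (4.8).

*Case $\theta>1$.* Take $N=3$ and $n=7$. Every sequence $y$ is now a constant plus $\frac23C_{\check y}$. Its order is thus determined by the index $\iota(y)\in\mathbb Z_6$ of the sector $\iota\pi/3<\arg\check y<(\iota+1)\pi/3$. Negation adds 3 to the index.

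Both $\arg\lambda$ and $\arg\nu$ lie in $(2\pi/3,5\pi/6)$. If $\check y$ is near the beginning of its sector, then $T$ and $H$ each add 2 to the index. If it is near the end, then $T$ adds 3.

Fix $x_1$ so that $Hx_1$ and $Tx_1$ each take three distinct values. This prescribes the indices $\iota_2=\iota(Hx_1)$ and $\iota_3=\iota(-Tx_1)$. Given $j_2,\dots,j_6\in\{2,3\}$, choose $x_2,\dots,x_7$ successively in the sectors required by the first two relations in (4.8). Place $x_m$ so that $T$ adds $j_m$ for $m=2(1)6$, and place $x_7$ so that $H$ adds 2. The last relation in (4.8) then holds if

$$j_2+j_4+j_6-j_3-j_5\equiv\iota_3-\iota_2+2\pmod 6 .$$

The left side takes all the values $0,\dots,5$, so a suitable choice exists. ∎

## 5. SOME REMARKS

**Remark 1.** Theorem 1 fails if one corner entry is added to the tridiagonal pattern. Let $n=3$, $\mu=(2-\omega)/\omega$, and $F_m(x)=x_m-\mu-\mu(x_{m+1}-\mu)$, where now $x_4=x_1$. The serial method with $r=\omega$ interchanges $(\mu+1,\mu-1,\mu+1)$ and $(\mu-1,\mu+1,\mu-1)$.

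**Remark 2.** Lemma 2 does not depend on the order of the moves. Hence bounded serial sequences approach $X^*$ even if the order changes from sweep to sweep and the scalar equations are solved inexactly. It is enough that each step cover at least a fixed positive fraction of the distance to its target without passing it.

**Remark 3.** Lemma 2 also applies to $\dot x=f(x)$, where $f$ is locally Lipschitz and tridiagonal, and $f_m$ is nondecreasing in $x_{m\pm1}$. Translate a bounded forward solution into $[1,R-1]^n$. Choose $K$ so that, on $[0,R]^n$, each $f_m$ is $K$-Lipschitz in each variable and $|f_m|\le KR$. Then $g_m=x_m+f_m/K$ is nondecreasing on the box, with $L=1$.

For $h\le1/K$, the cyclic updates $x_m\leftarrow x_m+hf_m(x)$ are moves with $d_i\Delta_i=hf_m^2/K$. As $h\to0$, they converge to the solution on finite time intervals. Therefore

$$\int_0^\infty\dot x_m(t)^2\,dt\le2(n+1)KR^2 .$$

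Since $\dot x$ is uniformly continuous, every limit point is an equilibrium. This conclusion needs neither the strong cooperativity of [6,7] nor the observability condition of [8]. Unlike those results, it does not assert convergence to a single point.

**Remark 4.** We have not treated overlapping blocks. For $\alpha\ge3$ and $\omega<1$, we do not know the best constant in the condition $\omega(1+\mu_m)\le1$.

## 6. EXAMPLES

In each example, $F_m(x)=x_m-\gamma_m(x_{m-1},x_{m+1})$, the splitting is the basic one, and $r=\omega$.

**Example 1: the bound (4.4) is sharp for every $\omega$.** Let $n=\alpha=2$, $\mu=(2-\omega)/\omega$, and

$$\gamma_1=\mu+\mu(x_2-\mu),\qquad\gamma_2=\mu+\mu(x_1-\mu).$$

The problem is strictly coupled, with $a=b=\mu$ and $\omega(1+\mu)=2$. The method interchanges $(\mu+1,\mu-1)$ and $(\mu-1,\mu+1)$.

**Example 2: Theorem 2 fails for three blocks.** Let $\omega=1$ and $0<\eta<1/4$, take the blocks $\{1,2\},\{3,4\},\{5,6\}$, and put

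$$
\begin{aligned}
\gamma_1&=x_2,&\gamma_2&=h_2(x_1)+2x_3,&\gamma_3&=2\eta x_2+h_3(x_4),\\
\gamma_4&=h_4(x_3)+2\eta x_5,&\gamma_5&=2x_4+h_5(x_6),&\gamma_6&=x_5.
\end{aligned}
$$

Here the $h_j$ are strictly increasing piecewise linear functions with

$$
\begin{aligned}
h_2(0)&=-1,&h_2(1-\eta)&=-2\eta,&h_2(1)&=1-\eta,\\
h_3(0)&=-\eta,&h_3(1-\eta)&=0,&h_3(1)&=1-2\eta(1-\eta),\\
h_4(0)&=-2\eta^2,&h_4(\eta)&=1-2\eta,&h_4(1)&=1-\eta,\\
h_5(0)&=\eta-2,&h_5(\eta)&=2\eta-1,&h_5(1)&=0.
\end{aligned}
$$

The problem is strictly coupled, and $\mu_2=\mu_4=2\sqrt\eta$ is as small as we please. Substitution in (2.1) gives the cycle in Table 1.

**Table 1. A cycle of the NMAOR(1,1)-method with three blocks.**

| $p$ | $x_1^p$ | $x_2^p$ | $x_3^p$ | $x_4^p$ | $x_5^p$ | $x_6^p$ |
|---|---|---|---|---|---|---|
| 0 | $0$ | $1$ | $0$ | $0$ | $1$ | $1$ |
| 1 | $1$ | $1-\eta$ | $\eta$ | $1$ | $0$ | $0$ |
| 2 | $1-\eta$ | $0$ | $1$ | $1-\eta$ | $\eta$ | $\eta$ |
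| 3 | $0$ | $1$ | $0$ | $0$ | $1$ | $1$ |

If either cut is removed, Theorem 2 shows that every bounded sequence for the same $F$ approaches $X^*$. The example also shows that (4.1) is sharp at $r=\omega=1$, where it requires $\mu_m=0$ at each cut.

**Example 3: the conclusions of Theorem 1 are sharp.** Let $\alpha=1$ and $\omega=1$. First take $\gamma_m=x_{m+1}$, and let $x^0$ alternate between $0$ and $R$, with $x_n^0=R$. For $m=1$, the left side of (4.2) is $nR^2$, while the right side is $2(n+1)R^2$. So the linear growth in $n$ is necessary.

Next, given $0<q<2$, choose $0<\beta<1/2$ with $q(1-\beta)\le1$. Put

$$z_p=1+\sin\big((p+2)^\beta\big),\qquad v_p=K(p+1)^{2\beta-1},\qquad u_p=v_p+z_p-z_{p-1}.$$

The second differences of $z_p$ are $O((p+1)^{2\beta-2})$. For large $K$, both $u_p$ and $v_p$ therefore decrease strictly to zero, with successive differences comparable to $(p+1)^{2\beta-2}$. Linear interpolation gives nondecreasing Lipschitz functions $h,\bar h$ with

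$$h(u_p)=u_{p+1},\qquad\bar h(K-v_p)=K-v_{p+1}.$$

Take $n=6$ and

$$\gamma_1=h(x_2),\quad\gamma_2=x_1,\quad\gamma_3=x_2+x_4,\quad\gamma_4=x_3+x_5-K,\quad\gamma_5=\bar h(x_6),\quad\gamma_6=x_5.$$

Start from $x^0=(0,u_0,0,z_0,K-v_1,K-v_1)$. By induction, $x_2^p=u_p$, $x_5^p=K-v_{p+1}$ and $x_4^p=z_p$. The sequence is bounded and does not converge, so approach to $X^*$ cannot be replaced by convergence in Theorem 1(a).

Moreover, $|z_{p+1}-z_p|$ is at least a positive constant times $p^{\beta-1}$ on a set of indices of positive lower density. Hence $\sum_p|x_4^{p+1}-x_4^p|^q=\infty$, and the exponent 2 in (4.2) cannot be lowered.
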